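\documentclass[conference,twocolumn,a4paper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{prop}{Proposition}

\newcommand{\aL}{\alpha_{\mathsf{L}}}
\newcommand{\aH}{\alpha_{\mathsf{H}}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mir}{\mathcal{I}}
\newcommand{\ciid}{C_{\mathrm{IID}}}
\newcommand{\cfb}{C_{\mathrm{FB}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Capacity Theorem for Multiple
Independent Receptors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cell senses a chemical signal through many receptors, each of which
alternates between a bound and an unbound state. Thomas and Eckford
modeled $n$ identical, independent receptors as a discrete-time Markov
channel with two input concentrations. They found that, as the time step
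tends to zero, the capacity is $n$ times that of one receptor, is attained
by IID inputs, and is not increased by feedback. We give a self-contained
proof from a three-term entropy calculation and a telescoping sum. Up to
an error that vanishes with the time step, the long-run information rate
of any input strategy is a weighted sum of single-receptor rates, and the
balance of binding and unbinding makes the weights add up to $n$. The
proof needs no stationary distribution, no structure theorem for feedback
strategies, and no prior result about one receptor.
\end{abstract}

\section{Introduction}

Cells read chemical messages by {\em signal transduction}: receptor
proteins capture {\em ligand} molecules at a rate proportional to their
concentration, and release them at a rate that does not depend on it.
A receptor therefore gathers information only while it is unbound, and a
strong signal now leaves fewer receptors available later.

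Eckford and Thomas introduced the BIND channel as a model of one such
receptor, and showed that independent, identically distributed (IID)
inputs achieve its capacity, even when feedback is allowed
\cite{ET13,TE16IT}. In \cite{TE16} they extended this conclusion to $n$
receptors in the limit of a small time step, and found that the limiting
capacity is proportional to $n$. Their proof is the only one we know. It
restricts the feedback strategies by the theory of Chen and Berger
\cite{CB05}, finds the stationary distribution of the receptor count,
passes to the limit, and evaluates a binomial sum. The converse compares
the channel with $n$ separate receptors and invokes the single-receptor
feedback theorem, whose proof in \cite{TE16IT} again rests on \cite{CB05}.

Several other works bear on the problem. Tahmasbi and Fekri
\cite[Remark~2]{TF15} give a quick reason why feedback cannot help one
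receptor, and observe that it fails for more than one. Eckford and Thomas
\cite{ET18} express the IID information rate of a general receptor as a
sum over its transitions. For the Poisson channel, converses that
condition on past outputs go back to Kabanov \cite{Kab78}, and the
analysis by short time steps to Wyner \cite{Wyn88}; we borrow both ideas.
Closest in setting is the work of Michelusi and Mitra \cite{MM15}, who
formulate the capacity of a birth--death channel as a Markov decision
problem and solve it by policy iteration. Telescoping a function of the
state is the standard way to certify a solution of such a problem, and
underlies dynamic programming bounds on capacity (e.g., \cite{HSPKS}).

Here we prove the theorem of \cite{TE16} directly, for all $n\ge1$ at
once and for arbitrary feedback strategies. The theorem, the formula for
the rate, and the scaling of the one-step information with the number of
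unbound receptors are due to Thomas and Eckford. Our contribution is the
observation that a single identity, \eqref{eq:drift} below, gives both the
IID rate and the converse. The proof occupies Sections~\ref{sec:step}
and~\ref{sec:limit}. Section~\ref{sec:finite} is a supplement, which uses
the same calculation to compare $n$ receptors with one at a positive time
step.

\section{System model}

\subsection{Model for a single receptor}

An unbound receptor binds at rate $\aL$ or $\aH$, according to whether
the ligand concentration is low or high. A bound receptor unbinds at rate
$\beta$. Throughout, $0\le\aL<\aH$ and $\beta>0$. We identify each
concentration with its binding rate, so an input is a random variable
$X\in\{\aL,\aH\}$.

Let $\phi(u)=-u\log u$, with natural logarithms and $\phi(0)=0$. When
$\Pr(X=\aH)=p$, put
\begin{align}
  \ab(p)&=\E X=p\aH+(1-p)\aL, \nonumber\\
  \Psi(p)&=\phi(\ab(p))-p\phi(\aH)-(1-p)\phi(\aL), \nonumber\\
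  R(p)&=\frac{\beta\,\Psi(p)}{\ab(p)+\beta}. \label{eq:R}
\end{align}
The continuous function $R$ attains its maximum $R_*$ on $[0,1]$ at some
point $p_*$. For now these are only definitions; that $R_*$ is the
limiting capacity of one receptor will be the case $n=1$ of
Proposition~\ref{prop:main}.

\subsection{Multiple receptors}

Fix $n\ge1$ and a time step $\tau>0$ such that
\begin{equation}\label{eq:delta}
  \delta:=n\tau\max(\aH,\beta)<1 .
\end{equation}
The $\mathrm{BIND}^n(\aL,\aH,\beta)$ channel of \cite{TE16} has inputs
$X_i\in\{\aL,\aH\}$. Its output $Y_i\in\{0,\ldots,n\}$ counts the bound
receptors. Given $X_i=x$, $Y_{i-1}=k$, and all earlier inputs and outputs,
\begin{equation}\label{eq:channel}
  Y_i=\begin{cases}
    k+1 & \text{with probability } \tau(n-k)x,\\
    k-1 & \text{with probability } \tau k\beta,\\
    k   & \text{otherwise.}
  \end{cases}
\end{equation}
The initial state $Y_0$ has an arbitrary distribution.

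A {\em strategy} specifies the law of each $X_i$ given $X_1^{i-1}$ and
$Y_0^{i-1}$. Its directed information \cite{Mas90} per unit time, over
$m$ steps, is\footnote{If $Y_0$ is unobserved, discard the first term,
which is at most $\log2$, and let $Y_1$ play the role of $Y_0$. The bounds
below for $m\to\infty$ are unchanged.}
\begin{equation}\label{eq:Im}
  \mir_m=\frac1{m\tau}\sum_{i=1}^m I(X_i;Y_i\mid Y_0^{i-1}).
\end{equation}
The usual definition has $X_1^i$ in place of $X_i$, which gives the same
value by \eqref{eq:channel}. For a strategy without feedback, the chain
rule shows that the sum is the mutual information
$I(X_1^m;Y_1^m\mid Y_0)$.

The feedback capacity $\cfb$, the capacity $C$, and the IID capacity
$\ciid$ are the values of $\limsup_{m\to\infty}\sup\mir_m$, with the
supremum taken over all strategies, strategies without feedback, and IID
inputs, respectively. For IID inputs with $\Pr(X_i=\aH)=p$, write
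$\mir(p)=\limsup_{m\to\infty}\mir_m$. Our upper bounds are uniform over
strategies and our lower bounds use one fixed input process, so they also
hold with $\liminf$, or with the supremum outside the limit.

\section{Results}

\subsection{Mutual information for one time step}\label{sec:step}

For a nonnegative random variable $Z$ with finitely many values, let
$\Ent(Z)=\phi(\E Z)-\E\phi(Z)$. Thus $\Ent(X)=\Psi(p)$, and
$\Ent(cZ)=c\Ent(Z)$ for constants $c\ge0$. If $\E Z>0$, Jensen's
inequality and $\log u\le u-1$ give
\begin{equation}\label{eq:ent}
  0\le\Ent(Z)=\E\Big[Z\log\frac{Z}{\E Z}\Big]\le\frac{\Var Z}{\E Z}.
\end{equation}

Consider one channel use from state $k$, with input $X$, output $Y$, and
$\Pr(X=\aH)=p$. The information $I(X;Y)=H(Y)-H(Y\mid X)$ equals
$\sum_y\Ent(\Pr(Y=y\mid X))$, and this sum has three terms. Binding
contributes $\tau(n-k)\Psi(p)$. Unbinding contributes zero, because its
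probability does not depend on $X$. Hence
\begin{equation}\label{eq:step}
  I(X;Y)=\tau(n-k)\Psi(p)+\Ent(S),
\end{equation}
where $S=1-\tau(n-k)X-\tau k\beta$ is the probability of no change. Since
$1-\delta\le S\le1$, we have $\Var S\le\delta^2/4$, and \eqref{eq:ent}
yields
\begin{equation}\label{eq:eps}
  0\le\frac{\Ent(S)}{\tau}\le
  \varepsilon:=\frac{\delta^2}{4\tau(1-\delta)} .
\end{equation}
The bound $\varepsilon$ does not depend on $k$ or $p$, and it is $O(\tau)$
as $\tau\to0$ with $n$ and the rates fixed.

\subsection{As $\tau\to0$, IID inputs achieve capacity}\label{sec:limit}

Take any strategy, and define the random variables
\begin{align*}
  P_i&=\Pr(X_i=\aH\mid Y_0^{i-1}),\\
  W_i&=(n-Y_{i-1})\,\frac{\ab(P_i)+\beta}{\beta}\ \ge0 .
\end{align*}
The weight $W_i$ is chosen so that $(n-Y_{i-1})\Psi(P_i)=W_iR(P_i)$.
Conditionally on $Y_0^{i-1}$, step $i$ is one channel use with
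$k=Y_{i-1}$ and $p=P_i$. Averaging \eqref{eq:step} and \eqref{eq:eps}
over $Y_0^{i-1}$ and $i$ therefore gives
\begin{equation}\label{eq:weighted}
  0\le\mir_m-\frac1m\sum_{i=1}^m\E\big[W_iR(P_i)\big]\le\varepsilon .
\end{equation}

The same weight appears in the mean change of the receptor count. By
\eqref{eq:channel},
\begin{align}
  \E[Y_i-Y_{i-1}\mid Y_0^{i-1}]
   &=\tau(n-Y_{i-1})\ab(P_i)-\tau\beta Y_{i-1}\nonumber\\
   &=\tau\beta\,(W_i-n). \label{eq:drift}
\end{align}
Take expectations and sum over $i$. The left side telescopes to
$\E[Y_m-Y_0]$, which lies in $[-n,n]$. So, whatever the strategy,
\begin{equation}\label{eq:total}
  \Big|\frac1m\sum_{i=1}^m\E W_i-n\Big|\le\frac{n}{m\tau\beta}.
\end{equation}

The main theorem of \cite{TE16} (Propositions 1 and 2 there) now follows,
together with its formula for the IID rate.

\begin{prop}\label{prop:main}
For every $n\ge1$, every $\tau$ satisfying \eqref{eq:delta}, and every
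$p\in[0,1]$,
\begin{gather}
  nR(p)\le\mir(p)\le nR(p)+\varepsilon,\label{eq:iid}\\
  nR_*\le\ciid\le C\le\cfb\le nR_*+\varepsilon.\label{eq:main}
\end{gather}
Thus, as $\tau\to0$, all three capacities tend to $nR_*$, which is $n$
times the limiting capacity of a single receptor. The limit is attained
by IID inputs with $\Pr(X_i=\aH)=p_*$, the same probability for every $n$.
\end{prop}

\begin{IEEEproof}
For IID inputs, $P_i=p$. The constant $R(p)$ then comes out of the sum in
\eqref{eq:weighted}, and \eqref{eq:total} gives \eqref{eq:iid} as
$m\to\infty$. Choosing $p=p_*$ shows that $\ciid\ge nR_*$. For an
arbitrary strategy, $R(P_i)\le R_*$ and $W_i\ge0$, so the same two
displays give
\[
  \mir_m\le nR_*\Big(1+\frac1{m\tau\beta}\Big)+\varepsilon .
\]
Hence $\cfb\le nR_*+\varepsilon$. The middle inequalities in
\eqref{eq:main} hold because the classes of strategies are nested.
Finally $\varepsilon\to0$ as $\tau\to0$, and the case $n=1$ identifies
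$R_*$ as the limiting single-receptor capacity.
\end{IEEEproof}

For example, with $\aL=1$, $\aH=10$, $\beta=20$, and $p=0.371696$,
formula \eqref{eq:R} gives $2R(p)\approx3.5737$, the two-receptor optimum
reported in \cite[Fig.~3]{TE16}.

{\em Remark (uniqueness).} The maximizers of $R$ are the zeros of the
nonpositive, strictly concave function $\Psi(p)-R_*(1+\ab(p)/\beta)$.
So $p_*$ is unique, and it lies in $(0,1)$ because $R(0)=R(1)=0$. By
\eqref{eq:weighted} and \eqref{eq:total}, a strategy whose rate tends to
$nR_*$ must satisfy
\[
  \frac1m\sum_{i=1}^m\E\big[W_i\,(R_*-R(P_i))\big]\to0
\]
as $m\to\infty$ and then $\tau\to0$. Here $W_i\ge1$ unless every receptor
is bound. Consider in particular the strategies of \cite{TE16}, which send
$\aH$ with a fixed probability $p_k$ in state $k$. The output is then a
Markov chain whose transition matrix is the identity plus $\tau$ times a
fixed matrix, and state $0$ is accessible from every state. Each recurrent
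state thus has a positive long-run frequency independent of $\tau$, and
optimality forces $p_k=p_*$ at every recurrent $k<n$. State $0$ is
recurrent, and if $k<n$ is recurrent with $p_k=p_*>0$, so is $k+1$.
Therefore $p_0=\cdots=p_{n-1}=p_*$ is the only optimal choice.

\subsection{Extending to a positive time step}\label{sec:finite}

Keeping the term $\Ent(S)$ in \eqref{eq:step} gives a comparison with one
receptor that involves no limit in $\tau$. For $0<s<1/\aH$ and
$\Pr(X=\aH)=p$, define
\[
  R_s(p)=\frac{\beta}{\ab(p)+\beta}\Big(\Psi(p)+\Ent(1/s-X)\Big).
\]
This function is zero at $p=0,1$ and positive in between. For $0<p<1$ it
is strictly increasing in $s$, since for $c>\aH$ Jensen's inequality gives
\[
  \frac{d}{dc}\Ent(c-X)=\E\log(c-X)-\log(c-\E X)<0 .
\]
In a state $k<n$ we may write $S=\tau(n-k)(1/s_k-X)$, where
\[
  s_k=\frac{(n-k)\tau}{1-k\tau\beta}.
\]
Because $1-k/n\le1-k\tau\beta\le1$, we have $\tau\le s_k\le n\tau$. If
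$n\ge2$, then $n-k\ge2$ or $k\ge1$, and so $s_k>\tau$. Equation
\eqref{eq:step} now reads
\begin{equation}\label{eq:exact}
  \frac{I(X;Y)}{\tau}=(n-k)\,\frac{\ab(p)+\beta}{\beta}\,R_{s_k}(p).
\end{equation}
Showing the dependence of the capacities on $n$ and $\tau$, we obtain the
following bounds.

\begin{prop}\label{prop:finite}
For every $n\ge1$ and every $\tau$ satisfying \eqref{eq:delta},
\[
  nC(1,\tau)\le\ciid(n,\tau)\le\cfb(n,\tau)\le nC(1,n\tau).
\]
The first inequality is strict when $n\ge2$.
\end{prop}

\begin{IEEEproof}
Let $\sigma=\min_{k<n}s_k$. By \eqref{eq:exact},
$I(X_i;Y_i\mid Y_0^{i-1})/\tau$ lies between $\E[W_iR_\sigma(P_i)]$ and
$\E[W_iR_{n\tau}(P_i)]$; the state $k=n$ contributes zero to all three.
Applying \eqref{eq:total} as in Proposition~\ref{prop:main}, we get
\[
  n\max_pR_\sigma(p)\le\ciid\le C\le\cfb\le n\max_pR_{n\tau}(p).
\]
For $n=1$ the two ends agree, so $C(1,s)=\max_pR_s(p)$ whenever
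$s\max(\aH,\beta)<1$. This applies to $s=\tau$ and to $s=n\tau$. The
claims follow from the monotonicity of $R_s$, since $\sigma\ge\tau$, with
strict inequality for $n\ge2$, and $R_\tau$ attains its maximum inside
$(0,1)$.
\end{IEEEproof}

With $n=1$, Proposition~\ref{prop:finite} recovers the equality
$\ciid=C=\cfb$ of \cite[Theorem~2]{TE16IT} for binary inputs. With
$n\ge2$, it shows that the upper bound by $n$ times the single-receptor
capacity, used for the converse in \cite{TE16}, holds only in the limit
considered there. At a positive time step the channel \eqref{eq:channel}
lets at most one receptor change state, so it is not exactly $n$
independent copies of the single-receptor channel. An argument by
comparison with independent copies thus needs an additional error
estimate, which the direct proof avoids.

\section{Discussion}

The weight $W_i$ has a simple meaning. An unbound receptor that listens
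for a time $\tau$ binds with probability $\tau\ab$, and is then occupied
for a mean time $1/\beta$. Listening therefore costs
$\tau(1+\ab/\beta)$ units of receptor time and yields about $\tau\Psi$
nats, and $R$ is the ratio of yield to cost. Equation \eqref{eq:total}
says that every strategy spends $n$ units of receptor time per unit time
in the long run. Feedback cannot alter this budget, so the best a sender
can do is to use the best ratio at every step.

In the language of Markov decision problems, the limiting problem has gain
$nR_*$ and the linear relative value function $-kR_*/\beta$. The linearity
comes from the factors $n-k$ and $k$ in \eqref{eq:channel}, which express
the independence of the receptors. For the cooperative receptors of
\cite[Fig.~4]{TE16}, identity \eqref{eq:drift} fails, and the numerical
optimum found there does depend on the state. Like the original theorem,
our result concerns a limit of discrete-time channels whose input may
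change at every step. It does not address inputs whose rate of change is
limited by diffusion.

\end{document}
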